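\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Short Convergence Proof for SnareNet under the Sharp Damping Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repair layers move the prediction of a neural network toward a feasible set.
For the SnareNet repair layer on convex constraints, Chu, Boukas, and Udell give an $O(1/k)$ bound on the squared constraint violation $F$.
We prove this bound from Taylor's inequality, Cauchy--Schwarz, and convexity, without differentiating $F$.
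The proof doubles the coefficient of $k$ and applies whenever the damping parameter satisfies $\lambda \geq L\sqrt{F(y^0)/2}$, where $L$ is the Lipschitz constant of the constraint Jacobian.
This range strictly contains the one treated by the original proof.
The hypothesis printed in the original theorem also admits smaller $\lambda$, and we show that the bound can fail for every such value.
\end{abstract}

\section{Introduction}

A neural network that stands in for an optimization solver or a controller is useful only if its output respects the constraints of the problem.
A common remedy appends a few differentiable correction steps to the network \cite{dc3,snarenet,hardnetpp}.
Every step costs time and memory in training, so it matters how fast the steps reduce the violation and which parameters guarantee that speed.

SnareNet, due to Chu, Boukas, and Udell \cite{snarenet}, corrects the prediction by Levenberg--Marquardt (LM) steps with a fixed damping parameter $\lambda$.
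Its main guarantee \cite[Theorem 4.2]{snarenet} is a sublinear rate for convex constraints.
We revisit this guarantee and contribute the following.
\begin{itemize}
    \item \textbf{A shorter proof:} Two lemmas of a few lines each and one convex combination give the rate, with a better constant (Theorem~\ref{thm:convex}). For the values of $\lambda$ treated by the original proof, the two lemmas suffice.

    \item \textbf{The exact range of damping:} The original theorem is false as printed, because its hypothesis does not exclude small $\lambda$. Our proof covers every choice of $L$, $F(y^0)$, and $\lambda$ for which the claimed bound is valid. All other choices have counterexamples (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setting} describes the repair layer together with the related literature.
Section~\ref{sec:idea} explains the idea of the proof and the obstruction at small damping.
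Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains complete proofs.

\section{Repair Layers for Convex Constraints} \label{sec:setting}

Consider a non-empty feasible set
\begin{equation*}
    \mathcal{C} := \{ y \in \mathbb{R}^n \mid h(y) \leq 0,\ \ell_A \leq Ay \leq u_A \},
\end{equation*}
where $A \in \mathbb{R}^{m_A \times n}$ and each component of $h : \mathbb{R}^n \to \mathbb{R}^{m_h}$ is convex and differentiable.
Set $g(y) := (h(y), Ay)$ and $\mathbf{B} := (-\infty, 0]^{m_h} \times [\ell_A, u_A]$, so that $\mathcal{C} = g^{-1}(\mathbf{B})$.
We write $J_g$ for the Jacobian of $g$ and $\mathcal{P}_{\mathbf{B}}$ for the projection onto $\mathbf{B}$.
Norms without a subscript are Euclidean for vectors and spectral for matrices.

\subsection{The SnareNet Update}

Given $y^0 \in \mathbb{R}^n$ and $\lambda > 0$, the repair layer iterates
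\begin{equation} \label{eq:update}
    y^{k+1} = y^k - \big( J_g(y^k)^\top J_g(y^k) + \lambda I \big)^{-1} J_g(y^k)^\top \big( g(y^k) - \mathcal{P}_{\mathbf{B}}(g(y^k)) \big).
\end{equation}
We measure violation by
\begin{equation*}
    \phi(y) := \dist(g(y), \mathbf{B}), \qquad F(y) := \tfrac12 \phi(y)^2,
\end{equation*}
and associate with the starting point the quantities
\begin{equation*}
    M := \phi(y^0) = \sqrt{2F(y^0)}, \qquad
    \mathcal{D} := \{ y \mid F(y) \leq F(y^0) \}, \qquad
    D := \sup_{y \in \mathcal{D}} \dist(y, \mathcal{C}).
\end{equation*}
Feasible points are fixed by \eqref{eq:update}, so we assume $M > 0$, and hence $D > 0$.

\subsection{Existing Analyses}

\paragraph{Bounds on the Squared Violation.}
Suppose $h$ is twice differentiable, $J_h$ is $L$-Lipschitz, and $\|J_h(y)\|^2 + \|A\|^2 \leq \sigma^2$ on $\mathcal{D}$.
Theorem 4.2 of \cite{snarenet} asserts the bound
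\begin{equation} \label{eq:old-rate}
    F(y^k) \leq \frac{F(y^0)}{1 + \frac{F(y^0)}{2D^2(\sigma^2 + \lambda)}\, k}
\end{equation}
under the hypothesis
\begin{equation} \label{eq:printed}
    \lambda^2 - LM\lambda + \tfrac{1}{16} L^2 F(y^0)^2 \geq 0.
\end{equation}
The proof there treats \eqref{eq:update} as preconditioned gradient descent on $F$.
It invokes a different hypothesis, $\lambda^2 - LM\lambda - L^2M^2/32 \geq 0$, which forces $\lambda \geq LM$.
Goertzen et al.\ \cite{hardnetpp} study the same update.
They obtain a linear rate when $F$ is smooth and satisfies a Polyak--\L{}ojasiewicz (PL) inequality, $g$ is Lipschitz, and $\lambda$ exceeds half the smoothness constant of $F$.
Convex constraints need not satisfy a PL inequality.

\paragraph{Bounds on the Residual Norm.}
For nonlinear equations, Nesterov \cite{nesterov2007} analyzes Gauss--Newton steps through the unsquared residual norm.
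His later \emph{method of three squares} bounds this norm by a quadratic using the arithmetic--geometric mean inequality; see Yudin and Gasnikov \cite[Lemma 2]{yudin}.
Our Lemma~\ref{lem:upper} is that bound, applied with the projection onto $\mathbf{B}$ held fixed, as in distance majorization \cite{xu}.
Marumo, Okuno, and Takeda \cite[Lemma 1]{marumo} prove a related majorization by the LM model when $\lambda$ is at least $L$ times the residual norm.
Our Lemma~\ref{lem:angle} is a preconditioned form of the inequality behind Polyak's step size \cite{polyak}.

\paragraph{Key Challenges.}
The LM step minimizes the upper models above when $\lambda \geq LM$.
This condition does not reach all the large values of $\lambda$ allowed by \eqref{eq:printed}: when the quadratic in \eqref{eq:printed} has real roots and $L>0$, its larger root lies in $[LM/2, LM)$.
To cover these values, a proof must work down to $\lambda = LM/2$.

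\section{A Distance Perspective on the Repair Step} \label{sec:idea}

\subsection{Looking Past the New Iterate}

The distance $\phi$ is easier to handle than $F$.
The linearization error of $g$ enters $\phi$ through the triangle inequality, so no cubic or quartic terms arise.
Moreover, $\phi$ is itself convex.
Indeed, it is the Euclidean norm of the vector with non-negative convex entries
\begin{equation*}
    \max\{0, h_i(y)\} \quad \text{and} \quad \max\{0, (\ell_A - Ay)_j, (Ay - u_A)_j\},
\end{equation*}
and the norm is convex and coordinatewise non-decreasing on the non-negative orthant.

Convexity lets us estimate $\phi(y^{k+1})$ at a different point.
Start at any $y^\ast \in \mathcal{C}$ and follow the ray through $y^{k+1}$ a little farther.
Since $\phi(y^\ast) = 0$,
\begin{equation} \label{eq:ray}
    (1 + \tau)\, \phi(y^{k+1}) \leq \phi\big( y^{k+1} + \tau (y^{k+1} - y^\ast) \big) \qquad \text{for all } \tau \geq 0.
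\end{equation}
We will show that the right side is at most $\phi(y^k) + O(\tau^2)$ when $\lambda \geq LM/2$.
The gain on the left is linear in $\tau$, so a small $\tau$ yields the rate.

\subsection{The Obstruction at Small Damping}

Some lower bound on $\lambda$ is necessary, yet \eqref{eq:printed} holds for every $\lambda$ once $F(y^0) \geq 8$.

\begin{example} \label{ex:ellipse}
Take the single constraint $h(y) = \frac12 (y_1^2 + y_2^2/100) \leq 0$, so that $L = 1$ and $\mathcal{C} = \{0\}$.
Let $y^0 = (1, 30)$ and $\lambda = 0.16$.
Then $M = 5$ and $F(y^0) = 12.5$, so \eqref{eq:printed} holds.
The set $\mathcal{D}$ is compact, so $D$ is finite and a finite $\sigma$ exists.
Since $\nabla h(y^0) = (1, 0.3)$, the update gives
\begin{equation*}
    y^1 = (1, 30) - \frac{5}{1.09 + 0.16}\, (1, 0.3) = (-3, 28.8), \qquad h(y^1) = 8.6472 > 5.
\end{equation*}
Thus $F(y^1) > F(y^0)$, contrary to \eqref{eq:old-rate}.
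\end{example}

\section{Convergence Guarantees} \label{sec:results}

\subsection{Rates and the Damping Threshold}

We begin with linear constraints.
The following bound is \cite[Theorem 4.1]{snarenet} with the exponent $k$ improved to $2k$.

\begin{theorem}[Full Row Rank Linear Constraints] \label{thm:linear}
Suppose $g(y) = Ay$, where $A$ has full row rank and smallest singular value $\sigma_{\min}$. For every $\lambda > 0$, the iterates \eqref{eq:update} satisfy
\begin{equation*}
    F(y^k) \leq \left( 1 - \frac{\sigma_{\min}^2}{\sigma_{\min}^2 + \lambda} \right)^{2k} F(y^0).
\end{equation*}
\end{theorem}

Our main result needs neither a rank condition nor second derivatives.

\begin{theorem}[Convex Constraints] \label{thm:convex}
Suppose $\mathcal{C}$ is non-empty, $h$ has convex components and an $L$-Lipschitz Jacobian, and $\|J_h(y)\|^2 + \|A\|^2 \leq \sigma^2$ on $\mathcal{D}$.
If $\lambda > 0$ and $\lambda \geq LM/2$, then the iterates \eqref{eq:update} satisfy
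\begin{equation} \label{eq:rate}
    F(y^k) \leq \frac{F(y^0)}{1 + \frac{F(y^0)}{D^2(\sigma^2 + \lambda)}\, k} \qquad \text{for all } k \geq 0.
\end{equation}
In particular, \eqref{eq:old-rate} holds.
\end{theorem}

If $D = \infty$, the bound reads $F(y^k) \leq F(y^0)$.
Otherwise $F(y^k) \to 0$, and every limit point of the iterates is feasible.
As in the proof in \cite{snarenet}, convergence refers to the violation $F(y^k)$; neither argument addresses whether the sequence $y^k$ has a limit.
The condition on $\lambda$ cannot be weakened.

\begin{proposition}[Sharpness of the Threshold] \label{prop:sharp}
Let $L, M > 0$ and $0 < \lambda < LM/2$.
There is an instance in $\mathbb{R}^2$ with one convex quadratic constraint and $\phi(y^0) = M$ that satisfies all other hypotheses of Theorem~\ref{thm:convex}, has $D < \infty$, and has $F(y^1) > F(y^0)$.
\end{proposition}

Hence, for given $L$, $F(y^0)$, and $\lambda$, the bound \eqref{eq:old-rate} holds on all instances if and only if $\lambda \geq LM/2$.

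\subsection{Remarks on the Proof}

The argument in \cite{snarenet} computes the derivatives of $F$ and proves smoothness of the squared distance from firm non-expansiveness.
It then derives a quartic upper bound on $F$, controls the higher-order terms by two resolvent estimates, and absorbs them through a quadratic inequality in $\lambda$.
Lemma~\ref{lem:upper} replaces all of these steps.
On the range $\lambda \geq LM$, one application of Cauchy--Schwarz to Lemma~\ref{lem:angle} then gives the rate (Remark~\ref{rem:short}).
Inequality \eqref{eq:ray} is needed only to reach the sharp threshold.

We retain from \cite{snarenet} the preconditioned norm and the final summation of reciprocals, which is standard for gradient descent \cite[Section 2.1.5]{nesterov2004}.
Combining convexity with an upper bound at an auxiliary point also underlies the textbook proof of co-coercivity \cite[Theorem 2.1.5]{nesterov2004}.
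We do not know of an earlier use of \eqref{eq:ray} for LM steps.
None of the cited results is assumed in the proofs.

\section{Conclusion} \label{sec:conclusion}

Measured by the distance of $g(y)$ to the box, the progress of SnareNet on convex constraints follows from a few elementary inequalities.
The same inequalities improve the known rate and establish it down to $\lambda = L\sqrt{F(y^0)/2}$.
Below this value, the first repair step can increase the violation.

\begin{thebibliography}{9}

\bibitem{snarenet}
Y.-C. Chu, A. Boukas, and M. Udell.
SnareNet: Flexible repair layers for neural networks with hard constraints.
arXiv:2602.09317, 2026.

\bibitem{dc3}
P. L. Donti, D. Rolnick, and J. Z. Kolter.
DC3: A learning method for optimization with hard constraints.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem{hardnetpp}
A. Goertzen, K. Alim, Y. Min, and N. Azizan.
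HardNet++: Nonlinear constraint enforcement in neural networks.
arXiv:2604.19669, 2026.

\bibitem{marumo}
N. Marumo, T. Okuno, and A. Takeda.
Majorization-minimization-based Levenberg--Marquardt method for constrained nonlinear least squares.
\emph{Computational Optimization and Applications}, 2023. arXiv:2004.08259.

\bibitem{nesterov2004}
Yu. Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{nesterov2007}
Yu. Nesterov.
Modified Gauss--Newton scheme with worst case guarantees for global performance.
\emph{Optimization Methods and Software}, 22(3):469--483, 2007.

\bibitem{polyak}
B. T. Polyak.
Minimization of unsmooth functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 9(3):14--29, 1969.

\bibitem{xu}
J. Xu, E. C. Chi, M. Yang, and K. Lange.
An MM algorithm for split feasibility problems.
arXiv:1612.05614, 2016.

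\bibitem{yudin}
N. Yudin and A. Gasnikov.
Optimal Gauss--Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems.
arXiv:2612.00355, 2026.

\end{thebibliography}

\appendix
\section{Proofs of the Convergence Guarantees} \label{app:proofs}

Fix an iterate $y = y^k$ and write
\begin{equation*}
    z := \mathcal{P}_{\mathbf{B}}(g(y)), \quad r := g(y) - z, \quad \rho := \|r\| = \phi(y), \quad J := J_g(y), \quad s := y^{k+1} - y.
\end{equation*}
Let $H := J^\top J + \lambda I$ and $\ip{a}{b}_H := a^\top H b$, so that $\|v\|_H^2 = \|Jv\|^2 + \lambda \|v\|^2$.
The update \eqref{eq:update} says $Hs = -J^\top r$, or equivalently
\begin{equation} \label{eq:step}
    \ip{s}{v}_H = -\ip{r}{Jv} \qquad \text{for all } v \in \mathbb{R}^n.
\end{equation}

\subsection{Two Estimates for One Repair Step}

\begin{lemma}[Upper Bound on $\phi$] \label{lem:upper}
If $J_h$ is $L$-Lipschitz, then for all $v \in \mathbb{R}^n$,
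\begin{equation*}
    \rho\, \phi(y + v) \leq \rho^2 - \ip{s}{v}_H + \tfrac12 \big( \|Jv\|^2 + L\rho \|v\|^2 \big).
\end{equation*}
\end{lemma}
\begin{proof}
Since $z \in \mathbf{B}$ and $J_g$ is $L$-Lipschitz, Taylor's inequality gives
\begin{equation*}
    \phi(y + v) \leq \|g(y + v) - z\| \leq \|r + Jv\| + \tfrac{L}{2} \|v\|^2.
\end{equation*}
Multiply by $\rho$, use $\rho \|r + Jv\| \leq \frac12 \rho^2 + \frac12 \|r + Jv\|^2 = \rho^2 + \ip{r}{Jv} + \frac12 \|Jv\|^2$, and apply \eqref{eq:step}.
\end{proof}

\begin{lemma}[Direction of the Step] \label{lem:angle}
For every $y^\ast \in \mathcal{C}$, we have $\|s\|_H^2 \leq \rho^2 \leq \ip{s}{y^\ast - y}_H$.
\end{lemma}
\begin{proof}
By \eqref{eq:step}, $\|s\|_H^2 \leq \rho \|Js\| \leq \rho \|s\|_H$, which gives the first inequality.
Let $d := y^\ast - y$.
Convexity gives $h(y) + J_h(y) d \leq h(y^\ast) \leq 0$, and $Ay + Ad = Ay^\ast$, so $g(y) + Jd \in \mathbf{B}$.
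Since $z$ is the projection of $g(y)$ onto the convex set $\mathbf{B}$,
\begin{equation*}
    0 \geq \ip{r}{g(y) + Jd - z} = \rho^2 - \ip{s}{d}_H. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Here $s = -A^\top (AA^\top + \lambda I)^{-1} r$, so
\begin{equation*}
    \phi(y^{k+1}) \leq \|r + As\| = \|\lambda (AA^\top + \lambda I)^{-1} r\| \leq \frac{\lambda}{\sigma_{\min}^2 + \lambda}\, \phi(y^k).
\end{equation*}
Square and iterate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Suppose $y = y^k \in \mathcal{D}$.
We may assume $\rho > 0$, since the iteration is constant once it is feasible.
As $L\rho \leq LM \leq 2\lambda$, Lemma~\ref{lem:upper} gives
\begin{equation} \label{eq:model}
    \rho\, \phi(y + v) \leq \rho^2 + \ip{v - s}{v}_H \qquad \text{for all } v \in \mathbb{R}^n.
\end{equation}
The choice $v = s$ shows $\phi(y^{k+1}) \leq \rho$, so all iterates lie in $\mathcal{D}$ by induction.
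This settles the case $D = \infty$.

Now let $K := D^2(\sigma^2 + \lambda)$ be finite, and let $y^\ast$ be the point of $\mathcal{C}$ nearest to $y$, so that $\|y^\ast - y\|_H^2 \leq K$.
By Lemma~\ref{lem:angle}, the vector $p := y^{k+1} - y^\ast = s - (y^\ast - y)$ satisfies
\begin{equation*}
    \ip{p}{s}_H \leq 0, \qquad \|p\|_H^2 \leq \rho^2 - 2\rho^2 + K = K - \rho^2.
\end{equation*}
In particular, $\tau := \rho^2/(2K) = F(y^k)/K$ is at most $1/2$.
Apply the convexity inequality \eqref{eq:ray}, and then \eqref{eq:model} with $v = s + \tau p$:
\begin{equation*}
    (1 + \tau)\, \rho\, \phi(y^{k+1})
    \leq \rho\, \phi(y + s + \tau p)
    \leq \rho^2 + \tau \ip{p}{s}_H + \tau^2 \|p\|_H^2
    \leq \rho^2 \big( 1 + \tfrac{\tau}{2} - \tau^2 \big).
\end{equation*}
Since $1 + \frac{\tau}{2} - \tau^2 \leq \sqrt{1 + \tau}$, squaring yields $(1 + \tau) F(y^{k+1}) \leq F(y^k)$.
Hence either $F(y^{k+1}) = 0$ or
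\begin{equation*}
    \frac{1}{F(y^{k+1})} \geq \frac{1}{F(y^k)} + \frac{1}{K}.
\end{equation*}
Summing over the iterations gives \eqref{eq:rate}.
\end{proof}

\begin{remark} \label{rem:short}
If $\lambda \geq LM$, inequality \eqref{eq:ray} is not needed.
Lemma~\ref{lem:angle} and Cauchy--Schwarz give $\rho^4 \leq K \|s\|_H^2$, so Lemma~\ref{lem:upper} with $v = s$ yields
\begin{equation*}
    \phi(y^{k+1}) \leq \rho - \frac{\|s\|_H^2}{2\rho} \leq (1 - \tau)\rho.
\end{equation*}
Since $(1 - \tau)^{-2} \geq 1 + 2\tau$, the reciprocal $1/F(y^k)$ grows by at least $2/K$ per step, four times the increment in \eqref{eq:old-rate}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
For $0 < \varepsilon < \min\{1, \sqrt{2M/L}\}$, take no linear constraints and set
\begin{equation*}
    h(y) := \tfrac{L}{2} (y_1^2 + \varepsilon^4 y_2^2), \qquad b := \sqrt{2M/L - \varepsilon^2}, \qquad y^0 := (\varepsilon,\, b/\varepsilon^2).
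\end{equation*}
Then $h$ is convex, $\nabla h$ is $L$-Lipschitz, $\mathcal{C} = \{0\}$, $\phi = h$, and $h(y^0) = M$.
The set $\mathcal{D}$ is compact, so $D$ is finite and a finite $\sigma$ exists.
We have $\nabla h(y^0) = L(\varepsilon, \varepsilon^2 b)$, and \eqref{eq:update} reads $y^1 = y^0 - t \nabla h(y^0)$ with $t := M/(\lambda + \|\nabla h(y^0)\|^2)$.
Expanding the quadratic gives
\begin{equation*}
    h(y^1) - h(y^0) = t L^2 \varepsilon^2 \left[ \frac{tL}{2} (1 + \varepsilon^6 b^2) - (1 + \varepsilon^2 b^2) \right].
\end{equation*}
As $\varepsilon \to 0$, the bracket tends to $LM/(2\lambda) - 1 > 0$.
Hence $F(y^1) > F(y^0)$ for all sufficiently small $\varepsilon$.
\end{proof}

\end{document}
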